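# The resolving power of the noise microscope: minimax rates for recovering a symbol process from a blended OOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blended observable operator model (OOM) generates a continuous-valued process by passing a symbol process through membership functions. This report asks how accurately the symbol process can be recovered from one path of length $N$. The membership functions are known and linearly independent. The symbol process is stationary, has dimension at most $m\ge2$, and mixes at a fixed rate. Errors are measured in Ornstein's $\bar d$-distance. If no two membership functions overlap, the minimax error is $O(\sqrt{\log N/N})$. If two of them overlap, however slightly, it lies between constant multiples of $N^{-1/(4m-4)}$ and $N^{-1/(4m-2)}$. For three or more membership functions with finite mutual $\chi^2$-divergences, such as Gaussians of equal covariance, its order is exactly $N^{-1/(4m-2)}$. For faint signals and balanced membership functions we also determine, up to constants, the path length needed to distinguish any two such processes. The results concern sample size, not running time.

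*key words:* observable operator models, hidden Markov models, deconvolution, minimax rates

**Zusammenfassung.** Wie genau lässt sich ein stationärer, mit fester Rate mischender Symbolprozess der Dimension höchstens $m\ge2$ aus $N$ verrauschten Beobachtungen zurückgewinnen? Für mindestens drei bekannte, linear unabhängige Zugehörigkeitsfunktionen mit endlichen wechselseitigen $\chi^2$-Divergenzen hat der Minimax-Fehler im $\bar d$-Abstand die Ordnung $N^{-1/(4m-2)}$. Ohne Rauschen ist er $O(\sqrt{\log N/N})$.

*Stichwörter:* Observable Operator Modelle, Entfaltung, Minimax-Raten

## 1 Introduction

This report determines how long a continuous-valued path must be before the symbol process underneath it can be read off. The setting is that of Jaeger's blended OOMs [10]. An introduction to discrete OOMs can be found in [11].

We first fix notation. Let $E$ be a set of $n\ge2$ symbols. An OOM $(\mathbb R^m,(\tau_a)_{a\in E},w_0,\sigma)$ of an $E$-valued process $X$ gives the probability of a word $\bar a=a_1\dots a_k$ as
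$$P(\bar a)=\sigma\tau_{\bar a}w_0,\qquad \tau_{\bar a}=\tau_{a_k}\cdots\tau_{a_1}.$$
Here $\sigma$ is a row vector with $\sigma w_0=1$ and $\sigma\mu=\sigma$, where $\mu=\sum_a\tau_a$. A change of basis turns $\sigma$ into the customary $\mathbf 1=(1,\dots,1)$. The smallest possible $m$ is the *dimension* of $X$. An OOM with $\sigma=\mathbf 1$ and non-negative entries is a hidden Markov model (HMM) with symbols attached to its transitions.

Let $(\nu_a)_{a\in E}$ be probability densities, called *membership functions*. The *blended* process $Y$ has the operators $\tau_x=\sum_a\nu_a(x)\tau_a$. Equivalently, given $X$, the $Y_t$ are independent with densities $\nu_{X_t}$.

Jaeger showed that $X$ can be estimated from a path of $Y$ by inverting a *transfer function*, the Gram matrix of the $\nu_a$. He recovered a three-dimensional "probability clock" from two million observations that looked like white noise, and suggested the name "noise microscope" for the procedure. He gave no rate of convergence, and left open which statistics of the path are the most informative.

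One might expect a fixed, invertible noise to cost only a constant factor in sample size. Our main result, Theorem 1, shows that it changes the exponent. Consider stationary processes of dimension at most $m\ge2$ with a fixed mixing rate. Without noise, accuracy $\varepsilon$ can be reached with $O(\varepsilon^{-2}\log(1/\varepsilon))$ observations. With three or more symbols and Gaussian noise of any fixed positive variance, order $\varepsilon^{-(4m-2)}$ observations are necessary and sufficient. The hard processes are 1-dependent, so slow mixing plays no part. Theorems 2 and 3 go beyond the worst case when the signal is faint.

Finite-sample guarantees for OOM-type algorithms [9] [6], and for HMMs with known emission densities [12], depend on a smallest singular value or a similar property of the unknown model. They give no rate that is uniform over the processes of a given dimension. Abraham, Gassiat and Naulet [1] found minimax rates for the parameters of two-state HMMs with unknown emissions, in which a sixth power of the separation appears. Pham et al. [16] study the recovery of HMM parameters when emission densities are close. Our target is the law of the symbol process, which need not be Markov.

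The exponent $4m-2$ is known from finite mixtures, through Heinrich and Kahn [8] and Wu and Yang [17]. We borrow moment matching from that literature and apply it to the decay rates of a parity memory. Noisy parities were used by Mossel and Roch [14] to show that learning HMMs is computationally hard. The principle that the first differing moment governs sample size at low signal strength comes from work on independent samples, notably on multi-reference alignment [3] [15]; see [2] for a general treatment. Theorem 2 establishes it for a single path of a finite-dimensional process. One of our tools, Lemma 3, is an $\ell^1$ version of the uniform bound on matrix products conjectured in [5] and proved in [4]. We claim no novelty for it or for its consequence, Lemma 4.

## 2 The recovery task for blended OOMs

Throughout, $m\ge2$ and $0\le\lambda<1$ are fixed, and the $\nu_a$ are known and linearly independent. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $m,n,\lambda$.

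**Definition 1** *The class $\mathcal P$ consists of the $E$-valued processes that have an OOM of dimension at most $m$ in which $\mu w_0=w_0$, the eigenvalue $1$ of $\mu$ is algebraically simple, and all other eigenvalues have modulus at most $\lambda$.*

These processes are stationary. No lower bound on probabilities or singular values is imposed.

Write $P_k$ for the law of $k$ consecutive symbols of $X$, and mark everything that belongs to a second process $X'$ by a prime. Ornstein's distance $\bar d(X,X')$ is the least value of $\Pr(X_0\ne X_0')$ over stationary couplings. It is the fraction of symbols one has to change to turn one process into the other. By [7] and Kantorovich duality,
$$\bar d=\lim_{k\to\infty}\frac{d_k}{k},\qquad d_k=\max_G\int G\,d(P_k-P_k'),$$
where $G$ runs over the functions on $E^k$ that are 1-Lipschitz for the Hamming distance. If an event $F$ depends on $j$ coordinates, then
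$$|P(F)-P'(F)|\le j\,\bar d(X,X').\tag{1}$$

The *minimax error* is
$$R_N=\inf_{\tilde X}\ \sup_{X\in\mathcal P}\ \mathbb E\,\bar d(\tilde X,X),$$
where $\tilde X$ runs over all estimators that map $Y_0,\dots,Y_{N-1}$ to the law of a stationary process.

We measure the quality of the membership functions with a weighted form of Jaeger's transfer function. Recall that $\chi^2(\nu\|\nu')=\int(\nu-\nu')^2/\nu'$.

**Definition 2** *Put $\bar\nu=\sum_a\nu_a$ and $T_{ab}=\int\nu_a\nu_b/\bar\nu$. The* contrast *$\zeta$ is the square root of the smallest eigenvalue of $T$. For $a\ne b$, the functions $\nu_a,\nu_b$* overlap *if $T_{ab}>0$. The membership functions are* $K$-balanced *if $\chi^2(\nu_a\|\nu_b)\le K^2\zeta^2$ for all $a,b$.*

The matrix $T$ is stochastic and positive definite, so $0<\zeta\le1$. Any family with finite mutual $\chi^2$-divergences is $K$-balanced for some $K$.

**Theorem 1** *For all $N\ge2$ the following hold.*

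1. *$R_N\le C\,\zeta^{-1}N^{-1/(4m-2)}$. The estimator that achieves this always returns a valid OOM of dimension at most $m$.*
2. *If no two membership functions overlap, then $R_N\le C\sqrt{\log N/N}$.*
3. *If two membership functions $\nu_+,\nu_-$ overlap, then $R_N\ge c\,N^{-1/(4m-4)}$.*
4. *If in addition a third one satisfies $\int\nu_\#^2/(\nu_++\nu_-)<\infty$, then $R_N\ge c\,N^{-1/(4m-2)}$.*
5. *If $n\ge3$ and the membership functions are $K$-balanced, then $R_N\ge c\min\{1,\ \zeta^{-1}N^{-1/(4m-2)}\}$.*

*In 3 and 4 the constant $c$ depends on $m$ and the membership functions. In 5 it depends only on $m$ and $K$.*

Point 1 is derived in Section 3, points 3–5 in Section 4, and point 2 in Section 7.4.

**Example.** Take Gaussians with distinct means and covariance $s^2\,\mathrm{Id}$. For $n\ge3$ and any fixed $s>0$, the order of $R_N$ is $N^{-1/(4m-2)}$. If the means are affinely independent and $s\ge1$, then $\zeta$ has order $1/s$ and $K$ can be chosen independently of $s$. A small error $\varepsilon$ then takes order $(s/\varepsilon)^{4m-2}$ observations.

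The functions $2-2x$ and $2x$ used in [10] have $\zeta^2=1/3$. With $m=3$, as for the probability clock, $R_N$ lies between $cN^{-1/8}$ and $CN^{-1/10}$.

## 3 Learning the underlying discrete OOM

A *pattern of order $j$* is an event
$$F=\{X_{t_1}=a_1,\dots,X_{t_j}=a_j\},\qquad t_1=0,\quad 1\le t_{i+1}-t_i\le2m-1 .$$
Let $\Delta_j=\Delta_j(X,X')$ be the largest value of $|P(F)-P'(F)|$ over patterns of order $j$, and put
$$\rho(X,X')=\max_{1\le j\le2m-1}\zeta^j\Delta_j(X,X').$$

The estimator is obtained in three steps.

**Step 1.** *Invert the transfer function.* Put $\varphi_a=\sum_b(T^{-1})_{ab}\,\nu_b/\bar\nu$. Then
$$\int\varphi_a\nu_b=\delta_{ab},\qquad \int\varphi_a^2\nu_b\le\int\varphi_a^2\bar\nu=(T^{-1})_{aa}\le\zeta^{-2}.\tag{2}$$

**Step 2.** *Collect statistics.* For each pattern $F$ of order at most $2m-1$, let $\hat P(F)$ be the average of $\prod_i\varphi_{a_i}(Y_{t+t_i})$ over $0\le t\le N-4m^2$. If $N<8m^2$, put $\hat P(F)=0$.

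**Step 3.** *Fit.* Fix a finite subset of $\mathcal P$ that is $N^{-1/2}$-dense for $\rho$. Let $\tilde X$ be a member whose pattern probabilities $\tilde P(F)$ minimize $\max_F\zeta^{\mathrm{order}(F)}|\tilde P(F)-\hat P(F)|$.

**Proposition 1** *For $X\in\mathcal P$ and $F$ of order $j\le 2m-1$, we have $\mathbb E(\hat P(F)-P(F))^2\le C\zeta^{-2j}/N$. Consequently $\mathbb E\,\rho(\tilde X,X)\le CN^{-1/2}$.*

It remains to pass from short words to the entire law of the process.

**Proposition 2** *For all $X,X'\in\mathcal P$,*
$$\bar d(X,X')\le C\,\|P_{2m-1}-P'_{2m-1}\|_1^{1/(2m-1)}.$$
*Furthermore, $\bar d(X,X')\le(d_k+C)/k$ for every $k$.*

Sections 7.2 and 7.3 contain the proofs. Since
$$\|P_{2m-1}-P'_{2m-1}\|_1\le(n/\zeta)^{2m-1}\rho(X,X'),$$
the two propositions and Jensen's inequality give Theorem 1(1).

## 4 Processes that blending makes indistinguishable

The lower bounds come from pairs of processes that remember the parity of a stretch of symbols for about $1/p$ steps, where $p$ is small. The two processes forget it according to different time profiles, and this separates them by order $p$ in $\bar d$. After blending, only parities of short stretches remain visible. On short stretches the profiles can be made to agree to high order.

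We use states $(z_0,z)\in\mathbb R\times\mathbb R^{m-1}$, with $\sigma(z_0,z)=z_0$ and $w_0=(1,0)$, and operators
$$\tau_a(z_0,z)=\big(q(a)z_0+\xi(a)\,\alpha\cdot z,\ \ \xi(a)z_0\,\beta+\psi(a)\Lambda z\big).\tag{3}$$
Here $q$ is a probability vector on $E$, the functions $\xi,\psi$ each sum to zero, $\alpha,\beta$ are vectors, and $\Lambda$ is a matrix. On symbols that are not mentioned, $q,\xi,\psi$ vanish. Since $\mu=w_0\sigma$, a valid model of this form is 1-dependent and belongs to $\mathcal P$ for every $\lambda$.

Let $\nu_+,\nu_-$ overlap. Then
$$\kappa_0^2:=\int\frac{(\nu_+-\nu_-)^2}{2(\nu_++\nu_-)}=1-2\int\frac{\nu_+\nu_-}{\nu_++\nu_-}<1.$$
Fix $\kappa\in(0,1)$ with $\kappa_0\le\kappa^2$, and put $\theta=(1-\kappa)/12$. With $\ell=2m-3$, define
$$\gamma_j=1-(j+2)p,\qquad \omega_j=2^{1-\ell}\binom{\ell}{j}\qquad(0\le j\le\ell).$$
For $X$, the coordinates of $z$ are indexed by the even $j$, and for $X'$ by the odd $j$. In both cases there are $m-1$ indices, and their weights $\omega_j$ sum to $1$. Let $\Gamma=\mathrm{diag}(\gamma_j)$.

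**The three-symbol pair** uses the symbols $+,-,\#$, with
$$q(\#)=\xi(\#)=p,\quad\psi(\#)=0,\quad q(\pm)=\tfrac{1-p}2,\quad\xi(\pm)=-\tfrac p2,\quad\psi(\pm)=\pm\tfrac12,$$
$$\Lambda=\Gamma,\qquad\alpha=\tfrac\theta2\,(\omega_j)_j,\qquad\beta=(1,\dots,1).$$

**The two-symbol pair** uses the unit vector $y=(\sqrt{\omega_j})_j$, with
$$q(\pm)=\tfrac{1\pm p}2,\quad\xi(\pm)=\psi(\pm)=\pm\tfrac12,\quad\Lambda=\Gamma-p\,yy^{\mathsf T},\quad\alpha=\sqrt p\,y,\quad\beta=\sqrt p\,\Lambda y.$$

Write $\mathrm{KL}_N(X,X')$ for the Kullback–Leibler divergence between the laws of the two blended paths of length $N$.

**Proposition 3** *There are $p_0,c,C>0$, depending only on $m$ and $\kappa$, such that for $0<p\le p_0$ both pairs are valid OOMs and satisfy $\bar d(X,X')\ge cp$. For the two-symbol pair,*
$$\mathrm{KL}_N\le CNp^{4m-4}.$$
*For the three-symbol pair, with $\chi^2=\chi^2\big(\nu_\#\,\|\,(\nu_++\nu_-)/2\big)$,*
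$$\mathrm{KL}_N\le CN\,\chi^4\kappa_0^{4m-6}\,p^{4m-2}.$$

See Section 7.5 for the proof. We combine this with Le Cam's two-point argument. If $\mathrm{KL}_N\le1/2$, Pinsker's inequality shows that the two path laws share mass at least $1/2$. By the triangle inequality, every estimator then has expected error at least $\bar d(X,X')/4$ at $X$ or at $X'$.

Taking $p$ to be a small multiple of $N^{-1/(4m-4)}$, or of $N^{-1/(4m-2)}$, gives Theorem 1(3) and (4).

In the $K$-balanced case we have $\kappa_0\le K\zeta$, and $\chi\le K\zeta$ by convexity. The Cauchy–Schwarz inequality gives
$$1\le\int\frac{\nu_+\nu_-}{\nu_++\nu_-}\cdot\int\frac{\nu_+(\nu_++\nu_-)}{\nu_-}\le\frac{1-\kappa_0^2}{2}\,(2+K^2).$$
So $\kappa$ can be chosen as a function of $K$, and $\mathrm{KL}_N\le CN(K\zeta p)^{4m-2}$ for the three-symbol pair. Taking $p$ to be a small multiple of $\min\{1,\zeta^{-1}N^{-1/(4m-2)}\}$ gives Theorem 1(5).

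## 5 Faint signals

We now let the contrast become small, so that $Y$ is nearly white noise. In this regime the distance $\rho$ describes the difficulty of every pair of processes.

**Theorem 2** *There are $\zeta_0,C>0$, depending only on $m,n,\lambda,K$, with the following property. Let the membership functions be $K$-balanced with $\zeta\le\zeta_0$, and let $X\ne X'$ be in $\mathcal P$. Then*
$$\mathrm{KL}_N(X,X')\le CN\rho(X,X')^2,$$
*and a test based on a single statistic $\hat P(F)$ has both error probabilities at most $C/(N\rho(X,X')^2)$. Hence the path length needed to distinguish $X$ from $X'$, with error probabilities at most $1/4$, has order*
$$\min_{1\le j\le2m-1}\ \zeta^{-2j}\,\Delta_j(X,X')^{-2}.$$

Under these assumptions, then, no statistic of the path, however long its window, beats the best pattern of order at most $2m-1$ by more than a constant factor in path length.

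For most processes, order three is enough. Call $X$ *pair-regular* if the matrix
$$\big(P(X_{-i}=a,\ X_j=b)\big)_{(b,j),(a,i)},\qquad a,b\in E,\quad1\le i\le m,\quad0\le j<m,\tag{4}$$
has rank $m$. For $X\in\mathcal P$ this forces the dimension to be exactly $m$.

**Theorem 3** *Let $X\in\mathcal P$ be pair-regular. Constants with subscript $X$ may also depend on $X$.*

1. *The estimator of Section 3 satisfies $\mathbb E\,\bar d(\tilde X,X)\le C_X\,\zeta^{-3}N^{-1/2}$.*
2. *Suppose that $X$ is an $m$-state HMM with strictly positive matrices $\tau_a$, and that the membership functions are as in Theorem 2. Then for every $N$ there is $X'\in\mathcal P$ such that every estimator has expected error at least $c_{X,K}\min\{1,\zeta^{-3}N^{-1/2}\}$ at $X$ or at $X'$.*

*Moreover, Lebesgue-almost every stationary $m$-state HMM is pair-regular and has strictly positive matrices.*

Theorems 2 and 3 are proved in Sections 7.6 and 7.7.

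## 6 Discussion

For three or more symbols, balanced membership functions and a faint signal, the noise microscope has two resolution laws. A typical $m$-state HMM takes order $\zeta^{-6}\varepsilon^{-2}$ observations to recover to a small accuracy $\varepsilon$. The hardest processes of dimension $m$ take order $(\zeta\varepsilon)^{-(4m-2)}$. One estimator attains both, and it uses the path only through the inverse transfer function applied to short patterns. The slow rate is not peculiar to OOMs that lack an HMM, since the three-symbol pair consists of HMMs with $2m-2$ states.

Several matters remain open. When Theorem 1(3) applies but (4) does not, in particular for two symbols, we have only placed the exponent between $4m-4$ and $4m-2$. Step 3 is a search over a large finite set, and we give no efficient implementation of it. The bounds $m$ and $\lambda$ are assumed known, and our constants grow quickly with $m$.

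## 7 Appendix: Proofs

### 7.1 Two lemmas on mixing

Let $X,X'\in\mathcal P$. Put $Q_g=\mu^g-w_0\sigma=\mu^g(\mathrm{Id}-w_0\sigma)$ for $g\ge0$. The range of $\mathrm{Id}-w_0\sigma$ is the $\mu$-invariant space $\ker\sigma$, on which all eigenvalues of $\mu$ have modulus at most $\lambda$.

By the Cayley–Hamilton theorem, $(Q_g)$ and $(Q'_g)$ satisfy a common linear recurrence of order $2m-2$ whose characteristic roots $\lambda_i$ have modulus at most $\lambda$. Call a sequence *transient* if it satisfies this recurrence. Any linear function of $(Q_g,Q_g')$ is transient.

**Lemma 1** *A transient sequence $h$ in a normed space satisfies*
$$\|h(g)\|\le C\Big(\frac{1+\lambda}2\Big)^g\max_{0\le i\le2m-3}\|h(i)\|.$$

*Proof.* We have $\sum_gh(g)t^g=R(t)/\prod_i(1-\lambda_it)$. Here $R$ is a polynomial of degree at most $2m-3$, whose coefficients have norm at most $2^{2m-2}\max_{i\le2m-3}\|h(i)\|$. The coefficient of $t^g$ in $1/\prod_i(1-\lambda_it)$ is real, with modulus at most $\binom{g+2m-3}{2m-3}\lambda^g$. □

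**Lemma 2** *Let $s$ be a signed measure on $E^l\times E^k$ whose marginal on $E^l$ is zero. Let $s^{[g]}$ arise from $s$ by summing out the first $g$ coordinates of the second factor. Then every 1-Lipschitz $G$ satisfies $|\int G\,ds|\le\sum_{g<k}\|s^{[g]}\|_1$.*

*Proof.* Let $G_g$ be $G$ with those $g$ coordinates overwritten by a fixed symbol. Then $G_g-G_{g+1}$ is bounded by $1$ and does not depend on them. Also $\int G_k\,ds=0$. Sum over $g$. □

### 7.2 Proof of Proposition 1

By (2) and conditional independence, each term of $\hat P(F)$ has second moment at most $\zeta^{-2j}$. Its conditional mean given $X$ is the indicator of the shifted pattern. In particular it is unbiased.

The window of a term meets at most $8m^2$ other windows, and each of these contributes a covariance of modulus at most $\zeta^{-2j}$. For disjoint windows with $g$ sites between them, the covariance equals that of the two indicators. This is $\sigma\tau_FQ_g\tau_Fw_0$, where $\tau_F$ is the sum of $\tau_{\bar a}$ over the words that make up $F$. The sequence is transient and bounded by $1$, so its absolute sum is at most $C$. This proves the first claim.

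There are boundedly many patterns. Hence $Z=\max_F\zeta^{\mathrm{order}(F)}|\hat P(F)-P(F)|$ has mean at most $CN^{-1/2}$. By the choice of $\tilde X$, we have $\rho(\tilde X,X)\le2Z+N^{-1/2}$. □

### 7.3 Proof of Proposition 2

Consider $r\times r$ matrices whose entries are real polynomials in non-commuting variables. Let $\|A\|$ be the sum of the absolute values of all coefficients of all entries. This norm is submultiplicative.

**Lemma 3** (compare [4]) *Let $\|A\|\le M$ with $M\ge1$. Suppose that $\|SA^jS^{-1}\|\le B$ for some invertible real $S$ and all $j\ge0$. Then $\|A^k\|\le C(r,B)\,(Mk)^{r-1}$ for $k\ge1$.*

*Proof.* Expanding the power shows the following.

(∗) If $\|U^j\|\le B_1$ for $0\le j\le k$ and $\|L\|\le1/(B_1k)$, then $\|(U+L)^j\|\le B_1(1+1/k)^j\le eB_1$ for $0\le j\le k$.

Orthogonal conjugation changes the norm by a factor of at most $r$. By the singular value decomposition, and after enlarging $M$ and $B$, we may therefore assume $S=\mathrm{diag}(s_1\ge\dots\ge s_r>0)$.

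Put $\epsilon=1/(eBMk)$. Cut the indices into blocks wherever $s_{i+1}<\epsilon s_i$. Write $A=U+L$, where $U$ is block upper triangular and $L$ contains the entries below the diagonal blocks. Then $\|SLS^{-1}\|\le\epsilon M$, and (∗) gives $\|SU^jS^{-1}\|\le eB$ for $j\le k$.

Define a positive diagonal matrix $\hat S$ by $\hat s_{i+1}/\hat s_i=\max\{\epsilon,s_{i+1}/s_i\}$. At every block upper triangular position $(i,i')$ we have $\hat s_i/\hat s_{i'}\le s_i/s_{i'}$. Hence $\|\hat SU^j\hat S^{-1}\|\le eB$ for $j\le k$. We still have $\|\hat SL\hat S^{-1}\|\le\epsilon M=1/(eBk)$.

A second use of (∗) gives $\|\hat SA^k\hat S^{-1}\|\le e^2B$. Since $\hat s_1/\hat s_r\le\epsilon^{-(r-1)}$, the lemma follows. □

**Lemma 4** *Any two processes of dimension at most $m$ on a finite alphabet satisfy*
$$\|P_k-P_k'\|_1\le C(m)\,k^{2m-1}\,\|P_{2m-1}-P'_{2m-1}\|_1.$$

*Proof.* For a function $v$ on words, put $|v|_j=\sum_{\bar b\in E^j}|v(\bar b)|$ and $(D_{\bar a}v)(\bar b)=v(\bar a\bar b)$. Let $f=P-P'\ne0$. The functions $D_{\bar a}f$ span a space of dimension $r\le2m$. For $v$ in this space, $|v|_j$ is bounded and non-decreasing in $j$.

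For $0<t\le1/2$ consider the norms $\|v\|_*=\lim_j|v|_j$ and $\|v\|_t=\sum_jt^j|v|_j$. They satisfy
$$\sum_{\bar a\in E^k}\|D_{\bar a}v\|_*=\|v\|_*,\qquad\sum_{\bar a\in E^k}\|D_{\bar a}v\|_t=\sum_jt^j|v|_{j+k}.\tag{5}$$

Each norm has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one. Let $A$ be the matrix of $\sum_aD_ax_a$ in such a basis for $\|\cdot\|_t$, with non-commuting variables $x_a$. By (5), $\|A\|\le r^2/t$. In such a basis for $\|\cdot\|_*$, all powers of $A$ have norm at most $r^2$. Lemma 3 yields
$$\sum_jt^j|f|_{j+k}\le\|A^k\|\,\|f\|_t\le C_1(k/t)^{r-1}\|f\|_t,\tag{6}$$
with $C_1$ depending only on $m$.

For $k=r$, this says $\sum_{j\ge r}t^j|f|_j\le C_1r^{r-1}t\,\|f\|_t$. Fix $t=t(m)$ so small that the right side is at most $\|f\|_t/2$. Then $\|f\|_t\le2\sum_{j<r}t^j|f|_j\le4|f|_{2m-1}$. The term $j=0$ of (6) gives the claim. □

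Now let $\delta=\|P_{2m-1}-P'_{2m-1}\|_1$. We compare $d_{2k}$ with $d_k$. The transport distance between $P_k\otimes P_k$ and $P_k'\otimes P_k'$ is at most $2d_k$. What remains of $P_{2k}-P'_{2k}$ is
$$s=(P_{2k}-P_k\otimes P_k)-(P'_{2k}-P'_k\otimes P'_k),$$
whose marginal on the first half is zero. Define signed measures on $E^k\times E^k$ by
$$h(g)(\bar a,\bar b)=\sigma\tau_{\bar b}Q_g\tau_{\bar a}w_0-\sigma'\tau'_{\bar b}Q'_g\tau'_{\bar a}w'_0 .$$
The sequence $h$ is transient, and $s^{[g]}$ is a marginal of $h(g)$. Also
$$\|h(g)\|_1\le\min\{4,\ \|P_{2k+g}-P'_{2k+g}\|_1+2\|P_k-P'_k\|_1\}.$$
Apply Lemma 4 for $g\le2m-3$, and then Lemmas 1 and 2. This gives
$$d_{2k}\le2d_k+C\min\{1,\ k^{2m-1}\delta\}.\tag{7}$$

Divide by $2k$ and iterate from $k=1$:
$$\bar d\le\delta+C\sum_{i\ge0}\min\{2^{-i},\ 2^{i(2m-2)}\delta\}\le C\delta^{1/(2m-1)}.$$
The last step splits the sum at $2^i=\delta^{-1/(2m-1)}$, and uses $m\ge2$ and $\delta\le2$. Iterating (7) from an arbitrary $k$ gives $\bar d\le(d_k+C)/k$. □

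### 7.4 Proof of Theorem 1(2)

Without overlap, $X_t$ is almost surely a function of $Y_t$. We use a minimum distance estimator in the manner of [18], together with martingale concentration as in [13].

Represent $X\in\mathcal P$ on the span of the functions $D_{\bar a}P$, in an Auerbach basis for $\|\cdot\|_*$, and pad with zeros to dimension $m$. All parameters then lie in $[-1,1]$, and all powers of $\sum_a\tau_ax_a$ have norm at most $m^2$. If the parameters of two such representations differ by at most $N^{-2}$, telescoping gives $\|P_N-P_N'\|_1\le C/N$, and so $d_N\le C$. Hence there is a set $\mathcal N\subset\mathcal P$ of size at most $N^C$ that comes within $d_N$-distance $C$ of every $X\in\mathcal P$.

For each pair in $\mathcal N$, choose a 1-Lipschitz $G$ that attains $d_N$. Let $\tilde X\in\mathcal N$ minimize the largest discrepancy between the observed values of these functions and their means under $\tilde X$. The triangle inequality gives
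$$d_N(\tilde X,X)\le C+2\max_G|G(X_0,\dots,X_{N-1})-\mathbb EG|.$$

Let $w,\hat w$ be the normalized states after two histories of positive probability. The signed measures $\bar b\mapsto\sigma\tau_{\bar b}Q_g(w-\hat w)$ on $E^N$ are the differences of the two conditional laws after a gap of $g$ steps. They form a transient sequence and have norm at most $2$. By Lemmas 1 and 2, the Doob martingale of each $G$ has increments bounded by $C$.

Azuma's inequality now gives $\mathbb E\,d_N(\tilde X,X)\le C\sqrt{N\log N}$. Apply the second part of Proposition 2. □

### 7.5 Proof of Proposition 3

For a model (3), put $M(k)=\alpha\cdot\Lambda^k\beta$ and
$$\nu_q=\sum_aq(a)\nu_a,\qquad u=\sum_a\xi(a)\nu_a/\nu_q,\qquad v=\sum_a\psi(a)\nu_a/\nu_q.$$
Norms of $u$ and $v$ are taken in $L^2(\nu_q)$.

**Lemma 5** *Let two models (3) share $q,\xi,\psi$, with $|\xi|\le2q$ and $\|v\|\le\kappa$. Suppose that each has an invariant convex cone that contains $w_0$ and on which $|\alpha\cdot\Lambda^kz|\le\theta z_0$ for all $k\ge0$. Then both are valid, and*
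$$\mathrm{KL}_N\le4NU^4\Big(\sum_{k\ge0}V^k|M(k)-M'(k)|\Big)^2,$$
*where $U=\|u\|/\sqrt{1-2\theta}\le3$ and $V=\|v\|/\sqrt{1-2\theta}\le(1+\kappa)/2$.*

*Proof.* Validity holds because $z_0\ge0$ on the cone. The blended operators also preserve the cone. Run both blended models on a path generated by the first one, and let $(1,z^t)$ and $(1,z'^t)$ be their normalized states at time $t$.

Put $B_t=\alpha\cdot z^t$. The conditional density of $Y_t$ is $\nu_q(1+uB_t)$, where $|u|\le2$ and $|B_t|\le\theta$. With $u,v$ evaluated at $Y_t$,
$$z^{t+1}=\frac{u\beta+v\Lambda z^t}{1+uB_t}.$$
The differences $J_t^k=\alpha\cdot\Lambda^kz^t-\alpha'\cdot\Lambda'^kz'^t$ therefore satisfy $J_0^k=0$ and
$$J^k_{t+1}=\frac{u\,(M(k)-M'(k))+v\,J_t^{k+1}-u\,J_t^0\;\alpha'\cdot\Lambda'^kz'^{t+1}}{1+uB_t}.$$

Given the past, $u/(1+uB_t)$ and $v/(1+uB_t)$ have second moments at most $U^2$ and $V^2$. Minkowski's inequality gives
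$$\|J^k_{t+1}\|_2\le U|M(k)-M'(k)|+V\|J_t^{k+1}\|_2+\theta U\|J^0_t\|_2 .$$
Put $x=\sup_t\|J_t^0\|_2\le2\theta$. Iteration yields
$$x\le U\sum_kV^k|M(k)-M'(k)|+\frac{\theta U}{1-V}\,x,$$
and $\theta U/(1-V)\le1/2$.

The $\chi^2$-divergence of the two conditional densities of $Y_t$ is at most $U^2(J_t^0)^2$. The chain rule and $\mathrm{KL}\le\chi^2$ give $\mathrm{KL}_N\le NU^2x^2$. □

**Moment matching.** Put $H(k)=\sum_{j=0}^\ell(-1)^j\omega_j\gamma_j^k$. This is an $\ell$-th finite difference of a $k$-th power. It vanishes for $k<\ell$. For $k\ge\ell$,
$$H(k)=2^{1-\ell}p^\ell\,k(k-1)\cdots(k-\ell+1)\,\gamma^{k-\ell}$$
for some $\gamma\in[\gamma_\ell,\gamma_0]$. For small $p$ and $V\le(1+\kappa)/2$, it follows that
$$H\ge0,\qquad\sum_kV^kH(k)\le C(pV)^\ell,\qquad H(k)\ge c\ \text{ for }\tfrac1{4p}\le k\le\tfrac1p.\tag{8}$$

In both pairs, $\nu_q\ge(1-p)(\nu_++\nu_-)/2$. For small $p$ we therefore have $\|v\|\le\kappa_0/\sqrt{1-p}\le\kappa$, and also $|\xi|\le2q$.

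**The three-symbol pair.** Use the norm $|z|_\omega=\sum_j\omega_j|z_j|$, summed over the $m-1$ coordinates of $z$, and the cone $|z|_\omega\le2z_0$. On this cone, $|\alpha\cdot\Lambda^kz|\le\theta z_0$.

Take a point of the cone with $z_0=1$. Under $\tau_\#$, the first coordinate becomes at least $p/2$ and the rest has norm $p$. Under $\tau_\pm$, the first coordinate becomes at least $(1-3p/2)/2$ and the rest has norm at most $(p+2(1-2p))/2=1-3p/2$. So the cone is invariant. It has $2m-2$ extreme rays, and expressing their images as non-negative combinations of them gives an HMM with $2m-2$ states.

Here $M-M'=\theta H/2$ and $\|u\|^2\le2p^2\chi^2$. Lemma 5 and (8) give $\mathrm{KL}_N\le CN(p\chi)^4(p\kappa_0)^{2\ell}$, which is the stated bound.

For a word of length $L$, let $G$ be the sum of the products $s_1\cdots s_k$ over all its subwords $\#s_1\dots s_k\#$ with $k\ge1$ and $s_i=\pm1$. Changing one symbol changes $G$ by at most $4$. Since $(\tau_+-\tau_-)(z_0,z)=(0,\Lambda z)$, the expected contribution of a given position and a given $k$ is
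$$\sigma\tau_\#(\tau_+-\tau_-)^k\tau_\#w_0=p^2M(k).$$
Letting $L\to\infty$, we obtain $\bar d\ge\frac{\theta}{8}p^2\sum_kH(k)\ge cp$.

**The two-symbol pair.** In the coordinates $x=z+\sqrt p\,z_0y$, the operators read
$$\tau_\pm(z_0,x)=\tfrac12\big(z_0\pm\sqrt p\;y\cdot x,\ \ \sqrt p\,z_0y\pm\Gamma x\big).$$
For Euclidean norm $|x|\le1$ and small $p$,
$$(1\pm\sqrt p\;y\cdot x)^2-|\sqrt p\,y\pm\Gamma x|^2\ \ge\ 1-p-(1-2p)^2-2(\ell+2)p^{3/2}\ \ge\ 0.$$
So the cone $|x|\le z_0$ is invariant. It contains $w_0$. On it we have $|z|\le2z_0$, and $\Lambda$ is a contraction. Hence $|\alpha\cdot\Lambda^kz|\le2\sqrt p\,z_0\le\theta z_0$.

Let $R(t)=\sum_kt^k\,y\cdot\Gamma^ky$. The formula for a rank-one update of an inverse gives $\sum_kt^k\,y\cdot\Lambda^ky=R/(1+ptR)$. Since $M(k)=p\,y\cdot\Lambda^{k+1}y$,
$$\sum_k(M(k)-M'(k))\,t^{k+1}=\frac{p\sum_kH(k)t^k}{(1+ptR)(1+ptR')}.$$
Use the submultiplicative norm $\sum_k|c_k|V^k$ on power series $\sum_kc_kt^k$. For small $p$, the series $ptR$ and $ptR'$ have norm at most $p/(1-V)\le1/2$. By (8),
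$$\sum_kV^k|M(k)-M'(k)|\le Cp^{\ell+1}V^{\ell-1}\le Cp^{2m-2}.$$
Lemma 5 gives $\mathrm{KL}_N\le CNp^{4m-4}$.

For the distance, put $k=\lfloor1/p\rfloor$, $S_i=X_1\cdots X_i$ and $G=(S_1+\dots+S_k)^2$. For $i<j$, the operators above give
$$\mathbb ES_iS_j=\sigma(\tau_+-\tau_-)^{j-i}w_0=p\;y\cdot\Gamma^{j-i-1}y\in[0,p].$$
Therefore $\mathbb EG-\mathbb E'G=2p\sum_{l=1}^{k-1}(k-l)H(l-1)\ge c/p$.

A product of four $S_i$ with distinct indices has mean at most $p^2$, by 1-dependence. With exactly three distinct indices its mean is at most $p$. Hence $\mathbb EG^2$ and $\mathbb E'G^2$ are at most $C(k^4p^2+k^3p+k^2)\le C/p^2$. By Cauchy–Schwarz,
$$(\mathbb EG-\mathbb E'G)^2\le\|P_k-P'_k\|_1\,(\mathbb EG^2+\mathbb E'G^2).$$
Thus $\|P_k-P'_k\|_1\ge c$, and (1) gives $\bar d\ge cp$. □

### 7.6 Proof of Theorem 2

For the test, choose a pattern $F$ that attains $\rho$, and compare $\hat P(F)$ with the midpoint of $P(F)$ and $P'(F)$. Proposition 1 and Chebyshev's inequality bound the error probabilities.

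For the divergence, put $\eta=K\zeta$ and let $Y$ be blended from $X$. Let $\Pi_t$ be the conditional law of $(X_t,X_{t+1},\dots)$ given $Y_0,\dots,Y_{t-1}$. Let $\Pi_t'$ be the corresponding law computed from the same observations with the model $X'$. Put $J_t=\Pi_t-\Pi_t'$, so that $J_0=P-P'$.

The conditional density of $Y_t$ is $f_t=\sum_a\Pi_t(a)\nu_a$. Define $\epsilon_{t,a}=\nu_a(Y_t)/f_t(Y_t)-1$. By convexity of $\chi^2$,
$$\mathbb E[\epsilon_{t,a}^2\mid Y_0,\dots,Y_{t-1}]=\chi^2(\nu_a\|f_t)\le\eta^2,\qquad\sum_a\Pi_t(a)\epsilon_{t,a}=0.\tag{9}$$

For a pattern $F$, write $*^gF$ for $F$ delayed by $g$ steps. Write $a*^gF$ for the event that $a$ occurs first, followed by $g$ arbitrary symbols and then $F$. Bayes' rule gives
$$\Pi_{t+1}(F)=\sum_a(1+\epsilon_{t,a})\Pi_t(aF),\qquad\Pi'_{t+1}(F)=\frac{\sum_a(1+\epsilon_{t,a})\Pi'_t(aF)}{1-\sum_a\epsilon_{t,a}J_t(a)}.$$
Clearing the denominator and subtracting,
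$$J_{t+1}(F)=J_t(*F)+\sum_a\epsilon_{t,a}\big[J_t(aF)-\Pi'_{t+1}(F)J_t(a)\big].$$
The same identity holds for delayed patterns. Iterate it, using stationarity and the second part of (9):
$$J_t(F)=J_0(F)+\sum_{s<t}\sum_a\epsilon_{s,a}\,h_{s,a}(t-1-s),\tag{10}$$
where
$$h_{s,a}(g)=J_s(a*^gF)-\Pi'_{s+1}(*^gF)J_s(a)-\Pi_s(a)J_0(F).\tag{11}$$

Rearranging (11) gives
$$\begin{aligned}h_{s,a}(g)={}&[\Pi_s(a*^gF)-\Pi_s(a)P(F)]-[\Pi'_s(a*^gF)-\Pi'_s(a)P'(F)]\\&-[\Pi'_{s+1}(*^gF)-P'(F)]\,J_s(a).\end{aligned}$$
For every path, each bracket is linear in $Q_g$ or $Q_g'$. So $g\mapsto\epsilon_{s,a}h_{s,a}(g)$ is a transient sequence in $L^2$.

Let $x_j\le1$ be the supremum of $\|J_t(F)\|_2$ over all $t$ and all patterns $F$ of order $j$. For $g\le2m-3$, the event $a*^gF$ is a pattern of order $j+1$. By (11),
$$|h_{s,a}(g)|\le|J_s(a*^gF)|+|J_s(a)|+\Delta_j,$$
and the right side depends only on $Y_0,\dots,Y_{s-1}$. Now (9), (10) and Lemma 1 give
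$$x_j\le\Delta_j+C_2\eta\,(x_{j+1}+x_1+\Delta_j).$$
If $C_2\eta\le1/4$, we can iterate in $j$ and absorb the terms in $x_1$. This yields
$$x_1\le3\sum_{j\ge1}(C_2\eta)^{j-1}\Delta_j.\tag{12}$$

To truncate the sum, consider the OOM on the alphabet $E\times\{0,\dots,2m-2\}$ with operators $\mu^g\tau_a/(2m-1)$. It reads $X$ with independent uniform gaps and records the gaps. Its words of length $j$ have probabilities $(2m-1)^{-j}P(F)$, where $F$ runs over the patterns of order $j$. Lemma 4, applied to this OOM and its primed counterpart, gives $\Delta_j\le C_3^j\Delta_{2m-1}$ for $j\ge2m-1$. For $\zeta_0$ small enough, (12) therefore implies $\eta x_1\le C\rho$.

Finally, $f_t-f'_t=\sum_aJ_t(a)(\nu_a-f_t')$, so $\chi^2(f_t\|f'_t)\le\eta^2(\sum_a|J_t(a)|)^2$. The chain rule gives
$$\mathrm{KL}_N\le Nn^2\eta^2x_1^2\le CN\rho^2.$$
By Pinsker's inequality, a test with error probabilities at most $1/4$ needs $N\ge c\rho^{-2}$. □

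### 7.7 Proof of Theorem 3

**Point 1.** By Proposition 1, it suffices to show that $\bar d(X,X')\le C_X\Delta_3$ for all $X'\in\mathcal P$. We may assume that $\Delta_3$ is small. Note that $\Delta_1\le n\Delta_2\le n^2\Delta_3$.

Choose an invertible $m\times m$ submatrix $V$ of (4). It factors as $V=OR$, where $O$ has rows $\sigma\tau_b\mu^j$ and $R$ has columns $\mu^{i-1}\tau_aw_0$. The entries of $W_a=O\tau_aR$ are probabilities of patterns of order three. Conjugation by $O$ gives the usual learning equations: the operators become $W_aV^{-1}$, the starting vector $Ow_0$, and the readout $(\sigma R)V^{-1}$. The vectors $Ow_0$ and $\sigma R$ consist of one-symbol probabilities.

For small $\Delta_3$, the corresponding matrix $V'$ is also invertible. The same formulas then give an OOM of $X'$ whose parameters are within $C_X\Delta_3$ of those of $X$. We work in these coordinates and note two bounds, valid for all $k$.

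First, the entries of $\tau'_{\bar a}w_0'$ lie in $[0,P'(\bar a)]$, so $\sum_{\bar a\in E^k}|\tau'_{\bar a}w'_0|\le C$. Second, $\sum_{\bar b\in E^k}|\sigma\tau_{\bar b}w|\le C_X|w|$ for every $w$, because this sum is at most $1$ for each column of $V$.

Conjugating the primed model by $\mathrm{Id}+w_0(\sigma'-\sigma)$ makes $\sigma'=\sigma$ and preserves these estimates up to constants. Telescoping now writes $P_k-P_k'$ as the sum of $\bar b\mapsto\sigma\tau_{\bar b}(w_0-w_0')$ and the $k$ signed measures
$$(\bar a,a,\bar b)\mapsto\sigma\tau_{\bar b}(\tau_a-\tau'_a)\tau'_{\bar a}w'_0,$$
one for each length of $\bar a$.

Each of these $k$ measures has norm at most $C_X\Delta_3$ and zero marginal on $\bar a$. Summing out $a$ and the next $g$ symbols replaces $\tau_a-\tau_a'$ by $\mu^g(\mu-\mu')=Q_g(\mu-\mu')$. This matrix has norm at most $C_X\Delta_3((1+\lambda)/2)^g$. By Lemma 2, each measure contributes at most $C_X\Delta_3$ to $d_k$. The term with $w_0-w_0'\in\ker\sigma$ is bounded in the same way. Hence $\bar d\le C_X\Delta_3$.

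**Point 2.** Work in the coordinates of the HMM. Choose $Z\ne0$ with $\mathbf 1Z=0$ and $Zw_0=0$. For two symbols $a\ne b$, replace $\tau_a$ by $\tau_a+\varepsilon Z$ and $\tau_b$ by $\tau_b-\varepsilon Z$. For small $\varepsilon>0$ this gives an HMM $X'$ with the same $\mu$ and $w_0$. Minimal OOMs of $X$ are conjugate, so $\mu$ satisfies Definition 1 and $X'\in\mathcal P$.

The products of the operators with $\mathbf 1$ and with $w_0$ are unchanged, so $\Delta_1=\Delta_2=0$. Hence $\rho\le C_X\zeta^3\varepsilon$. The matrix $W_a$ changes by $\varepsilon OZR\ne0$, so (1) gives $\bar d\ge c_X\varepsilon$.

Take $\varepsilon$ to be a small multiple of $\min\{1,\zeta^{-3}N^{-1/2}\}$. Theorem 2 gives $\mathrm{KL}_N\le1/2$, and the two-point argument of Section 4 applies.

**Genericity.** Almost every HMM has strictly positive matrices. The minors of (4) are rational functions of the parameters, so one strictly positive pair-regular example suffices.

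Let $\mu$ be a positive, invertible stochastic matrix with distinct eigenvalues. For one symbol $a$, put $\tau_a=\mu\,\mathrm{diag}(o)$ with $o\in(0,1)^m$, and divide $\mu-\tau_a$ equally among the other symbols. For almost every $o$, the row $\mathbf 1\tau_a=o^{\mathsf T}$ and the column $\tau_aw_0=\mu\,\mathrm{diag}(w_0)o$ are both cyclic for $\mu$. Then (4) has rank $m$. □
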